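\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\CP}{C_{\mathrm{PIR}}}
\newcommand{\CB}{\bar{C}_{\mathrm{PIR}}}
\allowdisplaybreaks

\begin{document}

\title{Noisy Private Information Retrieval: Sharp Capacity Asymptotics in the Number of Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noisy private information retrieval (NPIR), in which a user retrieves one of $M$ messages in a single round from $N\ge2$ replicated, non-colluding databases. The answers cross independent memoryless channels of capacities $C_1\ge\cdots\ge C_N>0$. Banawan and Ulukus gave upper and lower bounds on the capacity $\CP$ that match for $M=2,3$. We prove a new upper bound for all schemes, linear or not. For any fixed channels it yields, as $M\to\infty$,
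\[
\frac1{\CP}=\mu-\Big(\mu-\frac1{C_1}\Big)\frac{1+O(1/M)}{n^{M-1}},
\]
where $\mu=\min_{2\le\nu\le N}\frac1{\nu-1}\sum_{l\le\nu}1/C_l$ and $n$ is the number of links with $1/C_l<\mu$. Under an explicit balance condition on the links, the formula holds with no error term for every $M$. When the condition fails, the earlier upper bound has the wrong coefficient of $n^{-(M-1)}$, and the new bound closes all but an $O(1/M)$ fraction of the earlier gap. The proof applies a non-Shannon information inequality along a tree of coupled queries. We also show that channel coding can be separated from retrieval, apart from the choice of traffic, for every $M$ and $N$.
\end{abstract}

\section{Introduction}
In private information retrieval (PIR), introduced by Chor et al.\ \cite{Chor}, a user downloads one of $M$ messages from $N$ databases, and no single database may learn which one. Sun and Jafar \cite{SJ} showed that the best ratio of message length to total download is $(1+\frac1N+\cdots+\frac1{N^{M-1}})^{-1}$. In their setting a bit costs the same at every database, so an optimal scheme can treat all databases alike.

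Banawan and Ulukus removed this symmetry in three related models: prescribed traffic ratios \cite{BUasym}, wiretapped links \cite{BUwtc}, and noisy links \cite{BU}. In the last model, noisy PIR (NPIR), each answer passes through its own memoryless channel. The main result of \cite{BU} is a max--min upper bound on the capacity and a lower bound described by difference equations. These are shown to match for $M=2$ and $M=3$, which also shows that channel coding can be separated from retrieval in those cases. For larger $M$ and sufficiently unequal links the bounds differ. We know of no earlier result that decides which of them is close to the capacity when arbitrary schemes are allowed.

In this paper, we answer that question for every fixed set of channels with positive capacities, as $M$ grows. The cost $1/\CP$, in channel uses per desired bit, then approaches a limit $\mu$ from below. The difference is of order $n^{-(M-1)}$, where $n$ is the number of useful links, and the whole gap between the bounds of \cite{BU} lies in its coefficient. We determine this coefficient up to a factor $1+O(1/M)$, with explicit constants. One of the schemes of \cite{BU} turns out to have the right coefficient. Their upper bound can be far from it: for two links with an integer capacity ratio $\kappa$, it is asymptotically too large by a factor of at least $2^{\kappa-1}/\kappa$. As a second result, we prove separation for all $M$ and $N$, whether or not any bounds match.

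The converses in \cite{SJ,BUasym,BU} follow one set of answers at a time, and change the desired message at each step. We keep all these sets of answers together, on a tree of coupled queries. We then show that different branches carry almost disjoint information about a message that has not yet been requested. This step uses an inequality proved by the copy method of Zhang and Yeung \cite{ZY}, in the iterated form developed by Mat\'u\v{s} \cite{Matus}, Dougherty, Freiling and Zeger \cite{DFZ}, and Csirmaz \cite{Csirmaz}. We copy randomly chosen messages, which divides the error term by the number of messages available. Related tools have been used for the storage cost of PIR with two messages and two databases: Tian \cite{Tian} introduced pseudo-messages, and Tian, Sun and Chen \cite{TSC2} applied Ingleton's inequality to linear codes. Our separation proof applies the reverse Shannon theorem \cite{BSST}, following the idea of network equivalence \cite{KEM}.

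\section{System Model}\label{model}
We use the NPIR model of \cite{BU}. Each of $N\ge2$ non-communicating databases stores $W=(W_1,\dots,W_M)$, where $M\ge2$. The messages are independent and uniform on $\mathbb F_2^L$. We write $[k]=\{1,\dots,k\}$, $W_S=(W_i)_{i\in S}$ and $W_{1:k}=W_{[k]}$.

To retrieve $W_\theta$, the user generates queries $Q_1^{[\theta]},\dots,Q_N^{[\theta]}$, jointly independent of $W$. Database $l$ computes an answer $A_l^{[\theta]}$ of $t_l$ channel symbols as an arbitrary function of $(Q_l^{[\theta]},W)$. The answer crosses a finite-alphabet memoryless channel of capacity $C_l$, and the user receives the string $Y_l^{[\theta]}$. The channels act independently, and $C_1\ge\cdots\ge C_N>0$.

Privacy requires
\begin{align}\label{privacy}
(Q_l^{[\theta]},A_l^{[\theta]},W)\sim(Q_l^{[\theta']},A_l^{[\theta']},W),\qquad l\in[N],\quad\theta,\theta'\in[M].
\end{align}
Reliability requires the error probability to vanish as $L\to\infty$ for each $\theta$. By Fano's inequality,
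\begin{align}\label{fano}
H(W_\theta|Q_{1:N}^{[\theta]},Y_{1:N}^{[\theta]})=o(L).
\end{align}
The capacity $\CP$ is the supremum of $\lim L/\sum_l t_l$ over sequences of private and reliable schemes. The limit $L\to\infty$ is always taken with $M$ fixed.

\section{Main Results and Discussions}
Let $w_l=1/C_l$ be the cost of one reliable bit on link $l$. Define
\begin{align}\label{params}
\mu=\min_{2\le\nu\le N}\frac{w_1+\cdots+w_\nu}{\nu-1},\qquad
n=|\{l:w_l<\mu\}|,\qquad \lambda_l=\mu-w_l.
\end{align}
The partial sums $\sum_{l\le\nu}\lambda_l$ are at most $\mu$, with equality at a minimizing $\nu$. They are largest at $\nu=n$. Hence
\begin{align}\label{sumlambda}
\lambda_1\ge\cdots\ge\lambda_n>0,\qquad\sum_{l=1}^n\lambda_l=\mu,
\end{align}
and $n\ge2$ because $\lambda_1<\mu$. We measure the asymmetry of the links by
\begin{align}
\kappa=\frac{\lambda_1}{(n-1)\lambda_n},
\end{align}
and call the links \emph{balanced} if $\lambda_1\le n\lambda_n$. For $N=2$ we have $\kappa=C_1/C_2$, and balanced means $\kappa\le2$. None of these quantities depends on $M$. We express the capacity through the \emph{normalized gain} $\Gamma$, defined by
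\begin{align}\label{gain}
\frac1{\CP}=\mu-\frac{\lambda_1}{n^{M-1}}\,\Gamma .
\end{align}
An upper bound on $\Gamma$ is thus an upper bound on $\CP$. Our main result is such a bound.

\begin{theorem}[Upper bound]\label{thm1}
For the NPIR model of Section~\ref{model}:
\begin{enumerate}
\item[(a)] If the links are balanced, then $\Gamma\le1$.
\item[(b)] Let $p$ be an integer with $2\le p\le M$, and put
\begin{align}\label{eta}
\eta=\frac{(n-1)(p-1)(p-2)}{6(M-p+2)}.
\end{align}
If $p(1-\eta)\ge3\kappa$, then $\Gamma\le1/(1-\eta)$.
\item[(c)] If $M\ge11n\kappa^2$, then
\begin{align}\label{main}
\Gamma\le1+\frac{4n\kappa^2}{M}.
\end{align}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{converse}. For comparison, \cite[Theorem~1]{BU} states that $\CP\le\CB$, where
\begin{align}\label{BUbound}
\CB=\max_{\boldsymbol\tau}\ \min_{q_1,\dots,q_{M-1}\in[N]}
\frac{\sum_{k=0}^{M-1}\pi_k^{-1}\sum_{l>q_k}\tau_lC_l}{\sum_{k=0}^{M-1}\pi_k^{-1}} .
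\end{align}
Here $\boldsymbol\tau$ ranges over probability vectors on $[N]$, $q_0=0$, $\pi_0=1$ and $\pi_k=q_1\cdots q_k$. Define $\bar\Gamma$ by \eqref{gain} with $\CB$ in place of $\CP$. Define $\underline\Gamma$ in the same way from the achievable rate of \cite[Theorem~2]{BU}. Then $\underline\Gamma\le\Gamma\le\bar\Gamma$. The next result estimates these two earlier bounds.

\begin{theorem}[The earlier bounds]\label{thm2}
For every $M\ge2$:
\begin{enumerate}
\item[(a)] $\underline\Gamma\ge1$.
\item[(b)] If the links are not balanced, then $\bar\Gamma\ge\frac n{n-1}\big(1-\frac{\lambda_n}{\lambda_1}\big)>1$.
\item[(c)] If $N=2$ and $\kappa$ is an integer with $\kappa\le M$, then $\bar\Gamma\ge2^{\kappa-1}/\kappa$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{achievability}. The two theorems immediately give the following.

\begin{corollary}[Capacity for many messages]\label{cor}
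Fix $N\ge2$ channels with positive capacities. As $M\to\infty$,
\begin{align}\label{asymptotic}
\frac1{\CP}=\mu-\Big(\mu-\frac1{C_1}\Big)\frac{1+O(1/M)}{n^{M-1}} .
\end{align}
If the links are balanced, \eqref{asymptotic} holds with no error term for every $M\ge2$. Otherwise, \eqref{main} is strictly stronger than \eqref{BUbound} for all large $M$, and it confines $\Gamma$ to an $O(1/M)$ fraction of the interval $[\underline\Gamma,\bar\Gamma]$.
\end{corollary}

Our last result concerns separation. Let $\mathcal D$ be the set of $d\in[0,\infty)^N$ with the following property. For every $\epsilon>0$, there is a sequence of private and reliable schemes over \emph{noiseless} links in which database $l$ returns at most $(d_l+\epsilon)L$ bits. This set depends only on $M$ and $N$.

\begin{theorem}[Separation]\label{thm3}
For every $M$ and $N$ in the model of Section~\ref{model},
\begin{align}\label{sep}
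\frac1{\CP}=\inf_{d\in\mathcal D}\ \sum_{l=1}^N\frac{d_l}{C_l}.
\end{align}
Thus $\CP$ depends on the channels only through their capacities. It is approached by a noiseless retrieval scheme followed by a separate channel code on each link.
\end{theorem}

The proof is in Section~\ref{separation}. We add two remarks and an example.

\begin{remark}
Theorem~\ref{thm1}(a) is the easy case. It needs only Shannon inequalities, of the kind used in \cite{BU}. The new converse is in parts (b) and (c). The scheme that matches it is due to \cite{BUasym,BU}, and we only evaluate its rate.
\end{remark}

\begin{remark}
For fixed channels, the term that we determine is exponentially small in $M$, as is the entire gap in \cite{BU}. For unbalanced links and $M\ge4$ we do not obtain the exact capacity. Also, \eqref{main} applies only when $M$ is at least of order $n\kappa^2$. Outside the range of Theorem~\ref{thm1}, the bound \eqref{BUbound} should still be used.
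\end{remark}

\paragraph{Example: two links.}
For $N=2$ we have $n=2$ and
\[
\frac1{\CP}=\frac1{C_1}+\frac{1-2^{-(M-1)}\,\Gamma}{C_2}.
\]
Let $C_1=8C_2$ and $M=1000$. Then $\bar\Gamma\ge16$. In Theorem~\ref{thm1}(b), the choice $p=27$ gives $\eta=1/9$ and $p(1-\eta)=24=3\kappa$. Hence $1\le\Gamma\le9/8$.

The channels may also vary with $M$. If $C_1/C_2$ is an integer that tends to infinity and is $o(\sqrt M)$, then $\Gamma\to1$, while $\bar\Gamma$ grows at least exponentially in $C_1/C_2$.

\section{Converse Proof}\label{converse}
We first make two reductions. A query matters only through the function from messages to answers that it specifies. There are finitely many such functions, so we may assume that all random variables take finitely many values.

Next, we symmetrize over the messages, as is standard (see, e.g., \cite{TSC1}). The user draws a uniform permutation $\Pi$ of $[M]$, includes it in every query, and runs the original scheme on the relabeled messages. This preserves privacy, reliability and the lengths $t_l$.

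\emph{Except in Lemma~\ref{copy}, every information quantity in this section is conditioned on all queries present.} Given the queries and $W$, the channel outputs are independent, and the law of each depends only on its own query and $W$. Therefore, conditioning on further queries does not change a quantity. Moreover, each quantity is the average over $\Pi$ of the corresponding quantity for the original scheme. It is thus unchanged when one permutation is applied to all message indices, including the desired ones.

We denote total correlation by
\[
T(Z_1,\dots,Z_n|V)=\sum_{l=1}^nH(Z_l|V)-H(Z_1,\dots,Z_n|V)\ge0 .
\]
Let $Y=(Y_1,\dots,Y_n)$ be the outputs of the first $n$ links when $W_\theta$ is requested. For $|S|=k$, define
\begin{align}
\phi(k)&=\sum_{l=1}^nI(Y_l;W_S),&&0\le k\le M,\\
\psi(k)&=T(Y_1,\dots,Y_n|W_S),&&0\le k\le M-1,\quad\theta\notin S,\\
r(k)&=\sum_{l=1}^nI(Y;W_S|Y_l,W_\theta),&&0\le k\le M-1,\quad\theta\notin S.
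\end{align}
These depend only on $k$. For $\phi$, privacy shows that it does not matter whether $\theta\in S$. The function $r$ is non-decreasing, and $r(0)=0$. Put
\begin{align}
U=\phi(1),\qquad\sigma=n\psi(0)+r(M-1),\qquad L_0=\frac L{n^{M-1}} .
\end{align}
Thus $U$ is the information that individual outputs carry about a single message. The quantity $\sigma\ge0$ measures waste: dependence between the outputs, and interference that they do not share. The first lemma shows that a scheme can save on the cost $\mu L$ only through $U$, and that it pays for $\sigma$.

\begin{lemma}[Download cost]\label{cost}
\begin{align}
\sum_{l=1}^Nt_l\ge\mu L-\lambda_1U+\lambda_n\sigma-o(L).
\end{align}
\end{lemma}

\begin{proof}
For $l\in[N]$, let $D_l=I(Y_l;W)$. The channels are memoryless, so $D_l\le t_lC_l$. For $l\le n$, let $u_l=I(Y_l;W_\theta)$ and $e_l=I(Y;W|Y_l,W_\theta)$. Then $\sum_{l\le n}u_l=U$ and $\sum_{l\le n}(e_l+\psi(0))=\sigma$. For each $l\le n$,
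\begin{align}
\sum_{i=1}^ND_i&=\psi(0)+I(Y;W)+\sum_{i>n}D_i\label{c1}\\
&=\psi(0)+(D_l-u_l)+e_l+I(Y;W_\theta)+\sum_{i>n}D_i\label{c2}\\
&\ge\psi(0)+(D_l-u_l)+e_l+L-o(L).\label{c3}
\end{align}
Here \eqref{c1} uses the independence of the outputs given $W$, and \eqref{c2} is the chain rule. The same independence gives $I(Y_{n+1:N};W_\theta|Y)\le I(Y_{n+1:N};W|Y)\le\sum_{i>n}D_i$, which with \eqref{fano} yields \eqref{c3}.

Multiply by $\lambda_l$, sum over $l\le n$, and use \eqref{sumlambda} to obtain
\[
\sum_{l\le n}w_lD_l+\mu\sum_{i>n}D_i\ge\mu L-\sum_{l\le n}\lambda_lu_l+\sum_{l\le n}\lambda_l\big(e_l+\psi(0)\big)-o(L).
\]
Since $w_i\ge\mu$ for $i>n$, the left side is at most $\sum_{l=1}^N t_l$. On the right, use $\lambda_n\le\lambda_l\le\lambda_1$.
\end{proof}

The next lemma limits the growth of $\phi$. For $0\le k\le M-1$, define
\begin{align}
b_k=\frac{\phi(k+1)-\phi(k)}{n^k},\qquad
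f_k=\frac{n\psi(k)+r(M-1)-r(k)}{n^{k+1}}\ge0,
\end{align}
and let
\begin{align}
B=\frac{\sigma+L_0-U}{n-1}.
\end{align}

\begin{lemma}[Growth bound]\label{growth}
We have $U\le L_0+\sigma/n$. Moreover, for $1\le p\le M$,
\begin{align}\label{growtheq}
\sum_{k=0}^{p-1}f_k\le B,\qquad\sum_{k=0}^{p-1}b_k\le pL_0+B .
\end{align}
\end{lemma}

\begin{proof}
Let $|S|=k$ and $\theta\notin S$. Then
\begin{align}
\phi(k+1)-U+r(k)&=nI(Y;W_S|W_\theta)\label{g1}\\
&\ge nI(Y;W_S)\label{g2}\\
&=n\big(\phi(k)-\psi(0)+\psi(k)\big).\label{g3}
\end{align}
For \eqref{g1}, expand $I(Y;W_S|W_\theta)$ by the chain rule starting with $Y_l$, and sum over $l$. Step \eqref{g2} uses the independence of the messages, and \eqref{g3} uses the definitions of $\phi$ and $\psi$. Rearranging,
\[
\phi(k+1)\ge n\phi(k)+U-\sigma+n^{k+1}f_k .
\]
Put $G_k=n^{-k}\big((n-1)\phi(k)+U-\sigma\big)$ for $0\le k\le M$. The last inequality becomes
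\begin{align}\label{Gstep}
G_{k+1}-G_k\ge(n-1)f_k\ge0 .
\end{align}
Next, $\phi(M)-\psi(0)=I(Y;W)\le L+I(Y;W|W_\theta)$. Multiply by $n$ and apply \eqref{g1} with $k=M-1$. This gives $(n-1)\phi(M)+U-\sigma\le nL$, that is, $G_M\le L_0$.

Hence $G_k\le L_0$ for every $k$. The first claim follows because $G_1=U-\sigma/n$. Since $G_0=U-\sigma$, we also have $G_p-G_0\le(n-1)B$. To obtain \eqref{growtheq}, sum \eqref{Gstep} and the identity
\[
b_k=G_{k+1}+\frac{G_{k+1}-G_k}{n-1}
\]
over $0\le k<p$.
\end{proof}

The bound $U\le L_0+\sigma/n$ suffices for balanced links. In general, Lemma~\ref{cost} requires the coefficient of $\sigma$ to be at most $\lambda_n/\lambda_1$, which can be arbitrarily small. To reduce the coefficient we need the following inequality.

\begin{lemma}[Copy inequality]\label{copy}
Let $V=(V_1,\dots,V_m)$ and $Z=(Z_1,\dots,Z_n)$ be jointly distributed and finite-valued, with $V_1,\dots,V_m$ independent. For every integer $t\ge1$,
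\begin{align}\label{copyeq}
\frac1m\sum_{i=1}^m\sum_{l=1}^nI(Z_l;V_i)\le
\Big(1+\frac{(n-1)(t-1)}{2m}\Big)\frac1m\sum_{i=1}^mI(Z;V_i)+\frac{T(Z_1,\dots,Z_n)}t .
\end{align}
\end{lemma}

\begin{proof}
Denote the left side by $\alpha$, and put $\iota=\frac1m\sum_iI(Z;V_i)$. Fix $(i_1,\dots,i_t)\in[m]^t$. Construct $R_1,\dots,R_t$ so that $(Z,R_s)\sim(Z,V_{i_s})$, and so that $R_1,\dots,R_t,V$ are conditionally independent given $Z$. Write $R_{<s}=(R_1,\dots,R_{s-1})$ and $\epsilon_s=I(R_s;R_{<s})$. Then
\begin{align*}
I(Z_l;R_s|R_{<s})&=I(Z_l,R_{<s};R_s)-\epsilon_s\ge I(Z_l;V_{i_s})-\epsilon_s,\\
I(Z;R_s|R_{<s})&=I(Z,R_{<s};R_s)-\epsilon_s=I(Z;V_{i_s})-\epsilon_s .
\end{align*}
Consequently,
\begin{align*}
T(Z|R_{<s})-T(Z|R_{<s},R_s)&=\sum_lI(Z_l;R_s|R_{<s})-I(Z;R_s|R_{<s})\\
&\ge\sum_lI(Z_l;V_{i_s})-I(Z;V_{i_s})-(n-1)\epsilon_s .
\end{align*}
Summing over $s$ and using $T(Z|R_1,\dots,R_t)\ge0$ gives
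\begin{align}\label{telescoped}
T(Z)\ge\sum_{s=1}^t\Big(\sum_lI(Z_l;V_{i_s})-I(Z;V_{i_s})-(n-1)\epsilon_s\Big).
\end{align}
The pairs $(R_{<s},R_s)$ and $(R_{<s},V_{i_s})$ have the same law. For fixed $i_1,\dots,i_{s-1}$, the average of $\epsilon_s$ over $i_s$ is therefore
\[
\frac1m\sum_{i=1}^mI(R_{<s};V_i)\le\frac{I(R_{<s};V)}m\le\frac{I(R_{<s};Z)}m\le\frac1m\sum_{s'<s}I(Z;V_{i_{s'}}).
\]
The three inequalities use, in order, the independence of the $V_i$, data processing, and the conditional independence of the copies given $Z$. So the average of $\epsilon_s$ over all index sequences is at most $(s-1)\iota/m$. Averaging \eqref{telescoped} gives
\[
T(Z)\ge t(\alpha-\iota)-\frac{(n-1)t(t-1)}{2m}\,\iota,
\]
which is \eqref{copyeq}.
\end{proof}

For $n=m=t=2$, \eqref{copyeq} is the symmetrized Zhang--Yeung inequality \cite{ZY} for independent $V_1,V_2$. Telescoping over copies is the method of \cite{Matus,Csirmaz}. The feature that we need is the factor $1/m$ in the error term.

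We now construct the variables to which Lemma~\ref{copy} is applied. For $1\le j\le M$, the \emph{query tree} $\mathcal T_j$ is a random collection of $n^j$ queries, each addressed to one of the first $n$ databases. It has $n$ \emph{top queries}, one per database, whose joint law is that of $Q_{1:n}^{[j]}$.
\begin{enumerate}
\item The tree $\mathcal T_1$ consists of its top queries only.
\item For $j\ge2$, draw the top queries $(Q_1,\dots,Q_n)$ with the law of $Q^{[j]}_{1:n}$. Given these, draw $n$ independent \emph{branches}. Branch $l$ has the law of $\mathcal T_{j-1}$ conditioned on its $l$th top query being equal to $Q_l$, and that query is identified with $Q_l$. The tree $\mathcal T_j$ is the disjoint union of its branches.
\end{enumerate}
By \eqref{privacy}, $Q_l^{[j]}\sim Q_l^{[j-1]}$. Hence the construction is well defined, and each branch has unconditionally the law of $\mathcal T_{j-1}$. The tree is drawn independently of $W$. Each of its queries is answered once, from the same $W$, through an independent copy of the appropriate channel. The tree is only a device for the analysis. All its queries contain the same $\Pi$, so the symmetry noted above applies: information quantities in $\mathcal T_j$ are invariant under permutations of $W_{j+1},\dots,W_M$.

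In $\mathcal T_j$, let $X_j$ be the collection of all outputs, and let $Y=(Y_1,\dots,Y_n)$ be the outputs of the top queries. Let $X^{(l)}$ be the outputs of branch $l$, which include $Y_l$. For $j=1$, set $X^{(l)}=Y_l$. Define
\begin{align}
a_j&=n^{1-j}\,I(X_j;W_{j+1}|W_{1:j}),&&1\le j\le M-1,\\
y_j&=n^{-j}\sum_{l=1}^nI(X_j;W_{j+1}|Y_l,W_{1:j}),&&1\le j\le M-1,\\
E_j&=n^{-j}\sum_{l=1}^nI(X_j;W|Y_l,W_{1:j}),&&1\le j\le M,\\
\delta_j&=n^{1-j}\,T(X^{(1)},\dots,X^{(n)}|W_{1:j-1}),&&1\le j\le M,
\end{align}
with $a_0=U$ and $y_0=E_0=0$. Expanding $I(X_j;W_{j+1}|W_{1:j})$ by the chain rule starting with $Y_l$, and summing over $l$, gives
\begin{align}\label{aby}
a_j=b_j+y_j,\qquad0\le j\le M-1 .
\end{align}

The plan is to show that $a_j$ stays close to $U$, while by Lemma~\ref{growth} the average of the $b_j$ is not much more than $L_0$. Two errors must be controlled: the dependence $\delta_j$ between the branches, and the information $y_j$ that the tree has beyond a single top output. The next lemma bounds the sum of each over all levels.

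\begin{lemma}[Total error in the tree]\label{budget}
For $1\le p\le M$,
\begin{align}
\sum_{j=1}^p\delta_j\le B,\qquad\sum_{j=0}^{p-1}y_j\le B .
\end{align}
\end{lemma}

\begin{proof}
Put $c_j=E_{j-1}-E_j+f_{j-1}$. Since $E_0=0$ and $E_p\ge0$, Lemma~\ref{growth} gives $\sum_{j=1}^pc_j\le B$. It suffices to prove that $\delta_j\le c_j$ and $y_{j-1}\le c_j$.

Work in $\mathcal T_j$, and let $z_j=n^{1-j}I(X_j;W|Y,W_{1:j})$. The top queries request $W_j$, so the chain rule gives
\[
E_j=z_j+n^{-j}\sum_lI(Y;W|Y_l,W_{1:j})=z_j+n^{-j}\big(r(M-1)-r(j-1)\big).
\]
By the definition of $f_{j-1}$, it follows that
\begin{align}\label{cj}
c_j=E_{j-1}-z_j+n^{1-j}\psi(j-1).
\end{align}
Also, the outputs are independent given $W$, so
\begin{align}\label{noise}
H(X_j|Y,W)=\sum_lH(X^{(l)}|Y_l,W).
\end{align}
For the first claim,
\begin{align}
n^{j-1}\delta_j&=\psi(j-1)+\sum_lH(X^{(l)}|Y_l,W_{1:j-1})-H(X_j|Y,W_{1:j-1})\label{d1}\\
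&=\psi(j-1)+\sum_lI(X^{(l)};W|Y_l,W_{1:j-1})-I(X_j;W|Y,W_{1:j-1})\label{d2}\\
&\le\psi(j-1)+n^{j-1}E_{j-1}-n^{j-1}z_j .\label{d3}
\end{align}
Here \eqref{d1} separates the top outputs by the chain rule, and \eqref{d2} uses \eqref{noise}. In \eqref{d3}, the sum equals $n^{j-1}E_{j-1}$ because branch $l$ has the law of $\mathcal T_{j-1}$, with $Y_l$ as its $l$th top output. The last term is bounded using $I(X_j;W|Y,W_{1:j-1})\ge I(X_j;W|Y,W_{1:j})$, which holds since $W_j$ is part of $W$. By \eqref{cj}, $\delta_j\le c_j$.

For the second claim,
\begin{align}
n^{j-1}z_j&\le\sum_lI(X^{(l)};W|Y_l,W_{1:j})\label{y1}\\
&=\sum_l\Big(I(X^{(l)};W|Y_l,W_{1:j-1})-I(X^{(l)};W_j|Y_l,W_{1:j-1})\Big)\\
&=n^{j-1}(E_{j-1}-y_{j-1}),
\end{align}
where \eqref{y1} follows from $H(X_j|Y,W_{1:j})\le\sum_lH(X^{(l)}|Y_l,W_{1:j})$ and \eqref{noise}. By \eqref{cj}, $y_{j-1}\le E_{j-1}-z_j\le c_j$. For $j=1$, the sums involving $X^{(l)}$ vanish, in agreement with $E_0=y_0=0$.
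\end{proof}

\begin{lemma}[Induction lemma]\label{induction}
For $1\le j\le M-1$ and every integer $t\ge1$,
\begin{align}
a_{j-1}\le\Big(1+\frac{(n-1)(t-1)}{2(M-j)}\Big)a_j+\frac{\delta_j}t .
\end{align}
\end{lemma}

\begin{proof}
Fix the queries of $\mathcal T_j$ and the value of $W_{1:j-1}$. The $m=M-j$ messages $W_{j+1},\dots,W_M$ remain independent. Apply Lemma~\ref{copy} to them with $Z_l=X^{(l)}$, and average over the fixed values. The total correlation becomes $n^{j-1}\delta_j$. For each $i>j$,
\begin{align}
\sum_lI(X^{(l)};W_i|W_{1:j-1})&=n^{j-1}a_{j-1},\label{i1}\\
I(X_j;W_i|W_{1:j-1})&\le I(X_j;W_i|W_{1:j})=n^{j-1}a_j .\label{i2}
\end{align}
For $j=1$, \eqref{i1} is the definition of $U$. For $j\ge2$, it follows from the law of the branches and symmetry. In \eqref{i2} we use the independence of the messages and symmetry. Dividing by $n^{j-1}$ proves the lemma.
\end{proof}

We can now prove the upper bound.

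\begin{proof}[Proof of Theorem~\ref{thm1}]
By Lemma~\ref{cost} and \eqref{gain}, a bound $\Gamma\le\gamma$ follows once every scheme is shown to satisfy
\begin{align}\label{goal}
\lambda_1U-\lambda_n\sigma\le\gamma\lambda_1L_0 .
\end{align}

(a) Lemma~\ref{growth} gives $\lambda_1U\le\lambda_1L_0+\lambda_1\sigma/n$. If $\lambda_1\le n\lambda_n$, this implies \eqref{goal} with $\gamma=1$.

(b) For $1\le j\le p-1$, apply Lemma~\ref{induction} with $t=p-j$, and write
\[
\beta_j=\frac{(n-1)(p-j-1)}{2(M-j)} .
\]
Then $a_j\ge a_{j-1}/(1+\beta_j)-\delta_j/(p-j)$. We iterate, using $\prod_j(1+\beta_j)^{-1}\ge1-\sum_j\beta_j$, to get
\begin{align}\label{ak}
a_k\ge\Big(1-\sum_{j=1}^k\beta_j\Big)U-\sum_{j=1}^k\frac{\delta_j}{p-j},\qquad0\le k\le p-1 .
\end{align}
When \eqref{ak} is summed over $k$, the index $j$ occurs $p-j$ times. Moreover,
\[
\sum_{j=1}^{p-1}(p-j)\beta_j=\frac{n-1}2\sum_{i=2}^{p-1}\frac{i(i-1)}{M-p+i}\le\frac{(n-1)p(p-1)(p-2)}{6(M-p+2)}=p\eta .
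\]
Together with \eqref{aby} and Lemmas~\ref{growth} and~\ref{budget}, this yields
\begin{align}\label{key}
p(1-\eta)U-B\le\sum_{k=0}^{p-1}a_k=\sum_{k=0}^{p-1}(b_k+y_k)\le pL_0+2B .
\end{align}
The hypothesis implies $0\le\eta<1$. If $U\le L_0$, then \eqref{goal} already holds with $\gamma=1$. Otherwise $B\le\sigma/(n-1)$, and \eqref{key} gives
\[
\lambda_1U\le\frac{\lambda_1L_0}{1-\eta}+\frac{3\lambda_1\sigma}{(n-1)p(1-\eta)}\le\frac{\lambda_1L_0}{1-\eta}+\lambda_n\sigma,
\]
where the last step uses $p(1-\eta)\ge3\kappa$. In both cases \eqref{goal} holds with $\gamma=1/(1-\eta)$.

(c) By (a), we may assume that the links are not balanced, so $\kappa>1$. Take $p=\lceil4\kappa\rceil\le M$. Then $(p-1)(p-2)\le16\kappa^2$. Since $4\kappa\le M/n$, we also have $M-p+2\ge M(n-1)/n$. Hence
\[
\eta\le\frac{8n\kappa^2}{3M}\le\frac8{33}<\frac14 .
\]
Thus $p(1-\eta)\ge3\kappa$, and (b) gives $\Gamma\le1+\frac43\eta\le1+4n\kappa^2/M$.
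\end{proof}

\section{Achievability and Comparison}\label{achievability}
In this section, we prove Theorem~\ref{thm2}.

\subsection{The Achievable Rate}
We use the scheme of \cite[Theorem~2]{BU} for the sequence $(1,n,\dots,n)$. It queries the first $n$ databases. Database $l$ returns $x_l[k]$ stages of $k$-sums for $1\le k\le M$, where
\[
x_l[1]=\mathbf 1\{l=1\},\qquad x_l[k]=\sum_{l'\in[n]\setminus\{l\}}x_{l'}[k-1].
\]
A stage contains one sum of bits for each set of $k$ messages. It costs $\binom Mk$ bits and yields $\binom{M-1}{k-1}$ desired bits. After channel coding, each bit from database $l$ takes $w_l$ channel uses asymptotically.

Substitution shows that the recursion is solved by
\[
x_l[k]=\frac{(n-1)^{k-1}-(-1)^{k-1}}n+(-1)^{k-1}\mathbf 1\{l=1\}.
\]
The number of desired bits is $\sum_k\binom{M-1}{k-1}(n-1)^{k-1}=n^{M-1}$. The number of bits from database $l$ is
\[
\sum_{k=1}^M\binom Mkx_l[k]=\frac{n^{M-1}-1}{n-1}+\mathbf 1\{l=1\}.
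\]
By \eqref{sumlambda}, $\sum_{l\le n}w_l=(n-1)\mu$. The cost per desired bit is therefore
\[
\frac{\mu(n^{M-1}-1)+w_1}{n^{M-1}}=\mu-\frac{\lambda_1}{n^{M-1}},
\]
which proves part (a).

\subsection{The Earlier Upper Bound}
Take any $\nu_1,\dots,\nu_M\in[N]$, and define
\begin{align}\label{vk}
v_0=0,\qquad v_k=\frac{v_{k-1}+w_1+\cdots+w_{\nu_k}}{\nu_k}.
\end{align}
We claim that $\CB\ge1/v_M$. For $0\le k\le M$, put
\[
h_l(k)=\sum_{i=k+1}^M\frac{\mathbf 1\{l\le\nu_i\}}{\nu_i\nu_{i+1}\cdots\nu_M}.
\]
Then $\sum_lw_lh_l(0)=v_M$, so $\tau_l=w_lh_l(0)/v_M$ defines a probability vector. Also, $h_l(k)\le\min\{h_1(k),h_l(0)\}$. For any $q_1,\dots,q_{M-1}\in[N]$, with $q_0=0$, it follows that
\[
1+h_1(k+1)=\sum_{l=1}^Nh_l(k)\le q_kh_1(k)+\sum_{l>q_k}h_l(0),\qquad0\le k\le M-1 .
\]
Divide by $\pi_k$ and sum over $k$. The terms $h_1(k+1)/\pi_k$ cancel against the terms $q_kh_1(k)/\pi_k$, because $q_0=0$ and $h_1(M)=0$. Since $h_l(0)=v_M\tau_lC_l$, we are left with
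\[
\sum_{k=0}^{M-1}\pi_k^{-1}\le v_M\sum_{k=0}^{M-1}\pi_k^{-1}\sum_{l>q_k}\tau_lC_l .
\]
By \eqref{BUbound}, the claim follows. Equivalently, $\bar\Gamma\ge n^{M-1}(\mu-v_M)/\lambda_1$.

By \eqref{sumlambda} and \eqref{vk}, a step with $\nu_k=n$ gives $\mu-v_k=(\mu-v_{k-1})/n$. A step with $\nu_k=n-1$ gives $\mu-v_k=(\mu-v_{k-1}-\lambda_n)/(n-1)$. For the sequence $(1,n-1,n,\dots,n)$ we have $\mu-v_1=\lambda_1$, and so
\[
\mu-v_M=\frac{\lambda_1-\lambda_n}{(n-1)n^{M-2}} .
\]
This is the bound in part (b), which exceeds $1$ exactly when $\lambda_1>n\lambda_n$.

For part (c), we have $\mu=(\kappa+1)w_1$ and $\lambda_1=\kappa w_1$. Take $\nu_k=1$ for $k\le\kappa$ and $\nu_k=2$ afterwards. Then $\mu-v_\kappa=w_1$ and $\mu-v_M=2^{\kappa-M}w_1$, so $\bar\Gamma\ge2^{\kappa-1}/\kappa$. \qed

\section{Separation of Channel Coding and Retrieval}\label{separation}
In this section, we prove Theorem~\ref{thm3}. We need the classical reverse Shannon theorem \cite[Section~IV]{BSST}. The protocol there is exact and has variable length. Truncating it gives the following form.

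\begin{lemma}[Reverse Shannon theorem \cite{BSST}]\label{rst}
Consider a finite-alphabet memoryless channel of capacity $C$, and let $\epsilon>0$. A sender and a receiver who share randomness can simulate $t$ uses of the channel by sending at most $t(C+\epsilon)$ noiseless bits. The total variation error tends to zero as $t\to\infty$, uniformly over the input string.
\end{lemma}

\paragraph{The converse proof:}
Take a sequence of NPIR schemes with positive limiting rate. Pass to a subsequence on which $t_l/L\to s_l$ for every $l$. By padding each answer with $\lceil\sqrt L\rceil$ fixed symbols, we may assume that every $t_l\to\infty$.

For each link, the user draws all the randomness of the protocol in Lemma~\ref{rst}, independently of everything else, and appends it to the query. This preserves privacy. Database $l$ computes its original answer and returns the at most $t_l(C_l+\epsilon)$ simulation bits over a noiseless link. The user forms the simulated outputs and runs the original decoder. The error probability grows by at most the sum of the $N$ total variation errors, which vanishes. As $\epsilon$ is arbitrary, $(s_lC_l)_{l\in[N]}\in\mathcal D$. Hence $\sum_ls_l$ is at least the infimum in \eqref{sep}.

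\paragraph{The achievability proof:}
Let $d\in\mathcal D$ and $0<\epsilon<C_N$. Encode the noiseless answer of database $l$ with a channel code of rate $C_l-\epsilon$ and vanishing maximal error probability. The queries are unchanged, so the scheme is private. It is reliable by the union bound. Its limiting cost is at most $\sum_l(d_l+\epsilon)/(C_l-\epsilon)$. Letting $\epsilon\to0$ completes the proof. \qed

\section{Conclusion}
We proved a new converse for NPIR that holds for arbitrary single-round schemes. For fixed channels with positive capacities, it determines the difference between $1/\CP$ and its limit up to a factor $1+O(1/M)$. The matching scheme is one of those of Banawan and Ulukus, and their upper bound is loose for all large $M$ whenever the links are not balanced. We also proved that separate channel coding is optimal for every number of messages. Two questions remain. The first is whether $\Gamma=1$ exactly for fixed unbalanced links and all large $M$. The second is how $\Gamma$ behaves for arbitrary schemes when $n\kappa^2$ is comparable to $M$ or larger.

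\end{document}
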